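# Linear Regression With Missing Data Needs $D^{1+\log p/\log q}$ Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the sample complexity of linear regression when each of $D$ features is observed with probability $p$ in training and with probability $q$ at test time. The data are Gaussian and may lie very close to an arbitrary subspace. No incoherence is assumed, and the condition number $\kappa$ may enter only through its logarithm. For $q\le p<1$, the number of samples needed to approach the Bayes risk is $D^{1+\log p/\log q}$, up to logarithmic factors. A polynomial-time algorithm attains this bound. The matching lower bound holds even when the label depends on a single latent coordinate. For $p<q$, no sample size polynomial in $D$ and $\log\kappa$ is enough. The algorithm rests on a dimension-free reverse hypercontractive inequality for matrix-valued functions.

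## 1 Introduction

Regressors are often trained on incomplete data and then applied to data that are incomplete to a different degree. A sensor network is calibrated when most of its sensors work, and is used after many have failed. Participants in a paid study answer more questions than later users do. Prediction remains possible in such settings because the features are redundant: they lie near a subspace, so the observed entries can stand in for the missing ones.

Ganti and Willett (2015) proposed a model for this situation. They argued that recovering the whole subspace is a harder problem than prediction requires. Their experiments use separate observation probabilities for training and testing, and show the test error falling as the training probability grows. They did not determine how many samples prediction takes, or how that number depends on the two probabilities.

This paper answers both questions in the worst case over subspaces. With complete training data, about $D$ samples suffice however ill-conditioned the features are. With missing entries, the standard bounds grow polynomially with the condition number, so they deteriorate as the data approach a subspace. *We show that, once this dependence is removed, the sample complexity is $D^{1+\log p/\log q}$ up to logarithmic factors.*

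### 1.1 Contributions

1. We give an algorithm, Lifted Moment Regression (LMR), that approaches the Bayes risk from $\tilde O(D^{1+\log p/\log q})$ samples whenever $q\le p$ (Section 4 and Theorem 1). For most test patterns it learns the entire covariance of the label and the observed features, in relative spectral norm.
2. We prove that this exponent is optimal for all $0<q\le p<1$. For $p<q$, we show that a polynomial dependence on the condition number is unavoidable (Theorem 2).
3. We prove a matrix inequality (Theorem 3) that turns any family of measurements on test patterns into an unbiased, low-variance estimator on training patterns.

## 2 Problem Formulation: Regression With Two Observation Rates

In the model of Ganti and Willett, a feature vector $x\in\mathbb R^D$ and its label are generated as

$$x=U_*\alpha+\epsilon_x,\qquad y=w_*^\top\alpha+\epsilon_y. \tag{1}$$

Here $U_*\in\mathbb R^{D\times d}$, the vector $w_*$ is sparse, and $d<D$ may be of the same order as $D$. We take the code $\alpha$ and the noise to be independent centered Gaussians. Then $z=(y,x)\sim\mathcal N(0,\Sigma)$ has $N=D+1$ coordinates, and coordinate $0$ is the label. Our upper bound assumes only that

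$$\kappa^{-1}I\preceq\Sigma\preceq I. \tag{2}$$

Small noise in (1) corresponds to large $\kappa$.

A *mask* is a subset of $\{0,\dots,D\}$ that contains $0$. Under the law $\mu_p$, every other index is included independently with probability $p$. Masks are independent of the data. We observe $n$ independent pairs $(\Omega_i,z_{i,\Omega_i})$ with $\Omega_i\sim\mu_p$. At test time a mask $T\sim\mu_q$ is drawn, and a regressor $f$ sees $T$ and the features $x_T$. Its risk and the Bayes risk are

$$L(f)=\mathbb E\,(y-f(x_T,T))^2,\qquad L_*=\mathbb E_T\min_{\nu:\,\nu_0=1}\nu^\top\Sigma_T\nu .$$

The learner knows $p$, $q$ and $\kappa$.

**Notation.** For $0<q\le p<1$ we write

$$\theta=\frac{\log p}{\log q}\in(0,1].$$

When $T$ and $\Omega$ appear together, $T$ is obtained from $\Omega\sim\mu_p$ by keeping each nonzero index with probability $q/p$, so that $T\sim\mu_q$. The principal submatrices of $\Sigma$ and $Z$ on $T$ are $\Sigma_T$ and $Z_T$. The operator, Frobenius and Schatten norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_s$. For a projector $P$, let $P^\perp=I-P$. The constants $c,C,C_0,C_1$ depend only on $p$ and $q$.

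## 3 Related Work

Ganti and Willett (2015) state a uniform deviation bound for subspace regressors that abstain on ill-conditioned masks. It does not compare their output with the Bayes regressor. Hazan et al. (2015) allow arbitrary masks on exactly low-rank data, with a sample size exponential in the inverse of a regularity parameter. Le Morvan et al. (2020) and Ayme et al. (2022) do compare with the Bayes regressor. They fit one regression per mask, and at constant observation rates their bounds are exponential in $D$.

Moment corrections (Loh and Wainwright, 2012; Lounici, 2014) give polynomial bounds that depend polynomially on the conditioning. Risebrow and Berrett (2026) obtain minimax rates for estimating regression coefficients with missing covariates. Kou et al. (2027) study halfspaces trained on erased inputs and tested on complete ones. Differences between training and test missingness are considered by Globerson and Roweis (2006) and Zhou et al. (2023). For $q<p<1$, we know of no earlier bound that is subquadratic in $D$ and polylogarithmic in $\kappa$.

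The ratio $\log p/\log q$ is familiar from the inequality $\mu_q(A)^\theta\le\mu_p(A)$ for increasing events $A$ (Grimmett, 1999), and from set similarity search (Ahle and Knudsen, 2020). The link between entropy contraction and hypercontractivity is due to Ahlswede and Gács (1976), and reverse hypercontractivity is due to Borell (1982). Matrix versions for other noise operators appear in Ben-Aroya et al. (2008) and Beigi et al. (2020). Our tensorization step is the usual one for matrix entropies (Chen and Tropp, 2014).

The algorithm borrows recursive preconditioning (Kamath et al., 2019), greedy optimal design (Wynn, 1970) and approachability (Blackwell, 1956). Setting aside a small part of the problem in each round while the error on the rest shrinks is also the strategy of Kelner et al. (2023) for matrix completion. The lower bound combines the tribes function of Ben-Or and Linial (1985) with additive secret sharing.

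## 4 A Lifting Approach And A Learning Algorithm

The natural two-step method estimates each entry of $\Sigma$ from the samples in which it is visible, and then solves the normal equations on $T$. Its error does not shrink along low-variance directions, and the resulting sample bound is of order $\kappa^2D$, up to logarithms.

To avoid this one must whiten the data. However, whitening mixes coordinates, so each mask needs its own transformation. Moreover, a given test mask is almost never contained in a training mask.

LMR therefore keeps a whitening matrix for each *test* mask only. It combines the many test-like masks inside a training mask into a single estimate of $\Sigma$. We call this step lifting.

### 4.1 Learning Via Lifted Moments

Each mask $T$ has a state with three parts:

- a matrix $M_T$, intended as an upper bound on $\Sigma_T$;
- an estimate $\hat W_T$ of $W_T=M_T^{-1/2}\Sigma_TM_T^{-1/2}$;
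- a projector $P_T$ onto the directions in which $\hat W_T$ is not yet trusted.

The algorithm may *abandon* a mask. A mask is *live* if it has not been abandoned and $P_T\neq0$. Live masks always satisfy $\kappa^{-1}I\preceq M_T\preceq 2I$.

Given an accuracy $\varepsilon\in(0,1/2)$, set

$$\ell=C_0\log\frac{\kappa N}{\varepsilon},\qquad r_1=\lceil\log_2N\rceil,\qquad r_2=\Big\lceil\log_4\frac{8\kappa}{\varepsilon}\Big\rceil,\qquad r=r_1r_2,$$

$$\tau=\frac{\varepsilon}{32r_1},\qquad \eta=\frac{\varepsilon}{12r},\qquad V=\frac{CN^{1+\theta}\ell^2}{\eta},\qquad \lambda=\frac{\tau\eta}{4V},\qquad n_0=\Big\lceil\frac{\ell}{\lambda\tau}\Big\rceil .$$

The following lemma, proved in Appendix A.2, describes what lifting provides.

**Lemma 1.** *Fix the states of all masks. Suppose that the live masks with $\Sigma_T\not\preceq M_T$ have $\mu_q$-measure at most $e^{-\ell/2}$. Without new data, one can construct a set of accepted live masks and a randomized map from $(\Omega,z_\Omega)$ to a symmetric $N\times N$ matrix $Z$. With probability at least $1-e^{-\ell}$ over the construction, the following hold for $Y_T=M_T^{-1/2}Z_TM_T^{-1/2}$.*

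*(a) The live masks that are not accepted have measure at most $2\eta$.*

*(b) For every accepted $T$, we have $\|Y_T\|\le V$ always, and $\|\mathbb EY_T-W_T\|\le\tau$.*

*(c) For a mask $T\sim\mu_q$ drawn independently of $Z$,*
$$\mathbb E\left[\mathbf 1\{T\text{ accepted}\}\,\frac{\|Y_TP_T\|_F^2}{\operatorname{rank}P_T}\right]\le V .$$

### 4.2 The Algorithm

**Algorithm 1 (LMR).**

1. Set $M_T=I$ for every mask $T$.
2. Run $r_2$ epochs. Each epoch sets $\hat W_T=0$ and $P_T=I$, performs Steps 3–5 for $r_1$ rounds, and then performs Step 6.
3. Construct the map of Lemma 1. Abandon the live masks that it does not accept.
4. Apply the map to $n_0$ fresh samples. For each live $T$, call the resulting matrices $Y_1,\dots,Y_{n_0}$, and put
$$Y_i'=Y_i-P_T^\perp Y_iP_T^\perp,\qquad S_T=\frac{\lambda}{n_0}\sum_i (Y_i')^2 .$$
5. If $\operatorname{tr}S_T>\frac\tau2\operatorname{rank}P_T$, abandon $T$. Otherwise set $\hat W_T\leftarrow P_T^\perp\hat W_TP_T^\perp+\frac1{n_0}\sum_iY_i'$. Then replace $P_T$ by the projector onto the eigenvectors of $S_T$ with eigenvalue above $\tau$.
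6. Set $M_T\leftarrow M_T^{1/2}(\hat W_T+\frac\varepsilon8I)M_T^{1/2}$. Abandon $T$ unless $\kappa^{-1}I\preceq M_T\preceq2I$.
7. At test time, predict $0$ if $T$ is abandoned. Otherwise predict $-\sum_{j\ne0}\hat\nu_jx_j$, where $\hat\nu$ minimizes $\nu^\top M_T\nu$ subject to $\nu_0=1$.

**Updating $\hat W_T$.** Lemma 1 controls the variance only on average over the untrusted directions. Steps 4 and 5 use the observed variance to locate the directions that remain inaccurate. Their number at least halves in each round.

**Updating $M_T$.** Once no untrusted direction remains, Step 6 tightens the upper bound on $\Sigma_T$. The gap shrinks geometrically, which is why $\kappa$ enters only logarithmically.

### 4.3 Computational Complexity

The $2^D$ states are never stored. Each round stores its $n_0$ matrices $Z_i$ and one matrix that determines acceptance. The state of any given mask is recomputed from these when it is needed. The construction in Lemma 1 inspects only polynomially many simulated masks.

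Thus LMR uses $\operatorname{poly}(D,1/\varepsilon,\log\kappa)$ arithmetic operations, eigendecompositions and semidefinite programs, all of polynomial size. We count the latter two as exact operations. The degree of the polynomial is large, and we make no claim about practical speed.

## 5 Sample Complexity Bounds

**Definition 1.** Let $n_*(D,\kappa,\varepsilon)$ be the smallest $n$ for which some learner satisfies $\mathbb EL(\hat f)\le L_*+\varepsilon\operatorname{Var}(y)$ for every $\Sigma$ obeying (2).

Our main result consists of the next two theorems.

**Theorem 1.** *Let $0<q\le p<1$ and $\varepsilon\in(0,1/2)$. LMR uses at most*
$$C\,D^{1+\theta}\,\varepsilon^{-4}\log^{11}(\kappa N/\varepsilon)$$
*samples. For every $\Sigma$ obeying (2), with probability at least $1-\varepsilon$ over the training run and the test mask,*
$$\Sigma_T\preceq M_T\preceq(1+\varepsilon)\Sigma_T .$$
*On this event, the risk on $T$ is at most $1+\varepsilon$ times the Bayes risk on $T$. Moreover, $\mathbb EL(\hat f)\le L_*+\varepsilon\operatorname{Var}(y)$.*

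**Theorem 2.** *There is an absolute constant $\varepsilon_0>0$ such that the following hold for all $\varepsilon\le\varepsilon_0$ and all sufficiently large $D$.*

*(a) If $0<q\le p<1$ and $\kappa\ge D^{11}$, then $n_*\ge c\,(D/\log D)^{1+\theta}$.*

*(b) If $0<p<q\le1$ and $\kappa\ge 11D$, then $n_*\ge c\min\{\kappa/D,\ e^{cD}\}$.*

*Both bounds hold within model (1), with isotropic noise and a 1-sparse $w_*$.*

The exponent enters the upper bound through the following inequality.

**Theorem 3.** *Let $\Lambda_T$ be positive semidefinite matrices of any common size, indexed by masks, with $\frac12I\preceq\mathbb E\Lambda_T\preceq2I$. Put $g(\Omega)=\mathbb E[\Lambda_T^{1+\theta}\mid\Omega]$. Then every square matrix $X$ satisfies*
$$\mathbb E\,\big\|X\,g(\Omega)^{1/2}\big\|_1\ \ge\ \tfrac13\|X\|_1 .$$

The complete proofs are in the appendices.

**Proof Sketch.** Thinning a mask from rate $p$ to rate $q$ contracts matrix entropy by the factor $\theta$, and this gives Theorem 3. By duality, the identity is then a bounded multiple of an average of matrices $O_\Omega\, g(\Omega)^{1/2}$ with $\|O_\Omega\|\le1$. Applying these to $zz^\top$ gives an unbiased estimator of $\Sigma$ that uses only observed entries.

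For this estimator, a measurement of leverage $t$ has its variance inflated by $t^\theta$. One row of $W_T$ consists of about $D$ measurements, with total leverage about $D^2$. By Hölder's inequality it costs $D^{1-\theta}(D^2)^\theta=D^{1+\theta}$ samples.

For the lower bound, we form $q^{-k}\approx D/\log D$ groups of $k$ features. A group reveals the label only when it is completely observed, and using it requires about $D/\log D$ unknown coefficients. A test mask contains about one complete group. That group is complete in only a fraction $p^k\approx D^{-\theta}$ of the training samples.

**Discussion.** For fixed $\varepsilon\le\varepsilon_0$ and $D^{11}\le\kappa\le\exp(D^{o(1)})$, the theorems give

$$n_*=D^{\,1+\log p/\log q+o(1)} .$$

Ganti and Willett use the test rate $q=0.75$. At that rate the exponent is $2$ for $p=0.75$, about $1.37$ for $p=0.9$, and about $1.03$ for $p=0.99$. For any fixed $p<0.75$, no bound polynomial in $D$ and $\log\kappa$ exists.

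The results also show in what sense prediction is easier than learning the model. Taking $q=1$ in Theorem 2(b) shows that, for $p<1$, the matrix $\Sigma$ cannot be learned in relative spectral norm from $\operatorname{poly}(D,\log\kappa)$ samples. Yet that many samples suffice to predict at every rate $q\le p$. Latent sparsity brings no further gain in the worst case: one 1-sparse label is as hard to predict as $\Sigma_T$ is to learn.

## 6 Conclusions and Future Work

We have determined how the training and test observation rates govern the sample complexity of regression on nearly low-rank data, and we have shown that the optimal exponent is attainable in polynomial time. We have not optimized the dependence on $\varepsilon$ or the power of the logarithm. The hard instances have rank comparable to $D$, and the corresponding law for $d\ll D$ remains open. It would also be useful to know whether a simple method, such as maximum likelihood, attains the same exponent.

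## A Towards Proof of Theorem 1

### A.1 The matrix inequality

Write $H(A\|B)=\operatorname{tr}A(\log A-\log B)$. We use four standard facts (Carlen, 2010).

- $H$ is jointly convex. It is homogeneous of degree one, and hence also subadditive.
- The logarithm is operator monotone.
- Golden–Thompson: $\operatorname{tr}e^{A+B}\le\operatorname{tr}e^Ae^B$ for symmetric $A,B$.
- Gibbs principle: if $\rho\succeq0$ and $K=K^\top$ are random and $\mathbb E\operatorname{tr}\rho=1$, then $\log\mathbb E\operatorname{tr}e^K\ge\mathbb E\operatorname{tr}\rho(K-\log\rho)$.

For a random positive definite matrix $f$, let $\operatorname{Ent}f=\mathbb EH(f\|\mathbb Ef)$. This is a convex function of $f$. For fixed $X\succ0$,

$$\mathbb EH(f\|X)=\operatorname{Ent}f+H(\mathbb Ef\|X). \tag{3}$$

**Lemma 2.** *If $f(T)\succ0$ for every mask $T$, then $\operatorname{Ent}\mathbb E[f(T)\mid\Omega]\le\theta\operatorname{Ent}f(T)$.*

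*Proof.* First let $D=1$, so that $f$ takes two values $f_0$ and $f_1$. Put

$$f_t=(1-t)f_0+tf_1,\qquad \varphi(t)=\operatorname{tr}f_t\log f_t,\qquad \psi(u)=e^{-u}\big(\varphi(e^u)-\varphi(0)\big).$$

With $t=e^u$,

$$\psi'(u)=\frac{\varphi(0)-\varphi(t)+t\varphi'(t)}{t}=\frac{H(f_0\|f_t)+\operatorname{tr}(f_t-f_0)}{t}.$$

The numerator is convex in $t$ and vanishes at $0$. Hence the ratio is nondecreasing, and $\psi$ is convex.

The conditional expectation equals $f_{q/p}$ with probability $p$, and $f_0$ otherwise. Therefore

$$\operatorname{Ent}f=q\,[\psi(0)-\psi(\log q)],\qquad \operatorname{Ent}\mathbb E[f\mid\Omega]=q\,[\psi((1-\theta)\log q)-\psi(\log q)].$$

Convexity of $\psi$ gives the claim.

For general $D$, write $T=(T',T_D)$ and $\Omega=(\Omega',\Omega_D)$. Let $\bar f(T')$ be the mean of $f$ over $T_D$, and let $\operatorname{Ent}_D$ denote entropy in the last coordinate alone. Then

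$$\operatorname{Ent}f=\operatorname{Ent}\bar f+\mathbb E\operatorname{Ent}_Df,\qquad \operatorname{Ent}\mathbb E[f\mid\Omega]=\operatorname{Ent}\mathbb E[\bar f\mid\Omega']+\mathbb E\operatorname{Ent}_D\mathbb E[f\mid\Omega].$$

The first terms are compared by induction. For the second terms, the case $D=1$ and convexity give

$$\mathbb E\operatorname{Ent}_D\mathbb E[f\mid\Omega]\le\theta\,\mathbb E\operatorname{Ent}_D\mathbb E[f\mid\Omega',T_D]\le\theta\,\mathbb E\operatorname{Ent}_Df.\qquad\blacksquare$$

**Proof of Theorem 3.** By polar decomposition, scaling and continuity, we may assume that $X\succ0$, $\operatorname{tr}X=1$ and $\Lambda_T\succ0$. Put $a=\operatorname{tr}(X\,\mathbb E\Lambda_T)\ge\frac12$ and

$$\phi_0=\frac{X^{1/2}\Lambda_TX^{1/2}}{a},\qquad\phi_1=X^{1/2}\Lambda_T^{1+\theta}X^{1/2},\qquad\gamma_j=\mathbb E[\phi_j\mid\Omega].$$

By Golden–Thompson,

$$\|Xg^{1/2}\|_1=\|X^{1/2}\gamma_1^{1/2}\|_1\ge\operatorname{tr}X^{1/2}\gamma_1^{1/2}\ge\operatorname{tr}\exp\big(\tfrac12\log X+\tfrac12\log\gamma_1\big).$$

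The Gibbs principle with $\rho=\gamma_0$ now gives

$$-2\log\mathbb E\|Xg^{1/2}\|_1\le\mathbb EH(\gamma_0\|X)+\mathbb EH(\gamma_0\|\gamma_1).$$

Apply (3) and Lemma 2 to the first term, and joint convexity to the second. The right side is then at most

$$\theta\,\mathbb EH(\phi_0\|X)+(1-\theta)H(\mathbb E\phi_0\|X)+\mathbb EH(\phi_0\|\phi_1). \tag{4}$$

Since $\mathbb E\phi_0\preceq(2/a)X$, we have $H(\mathbb E\phi_0\|X)\le\log(2/a)$.

Next, diagonalize $\Lambda_T=\sum_it_iu_iu_i^\top$. The matrices $X$, $\phi_0$ and $\phi_1$ are combinations of the same matrices $X^{1/2}u_iu_i^\top X^{1/2}$, with coefficients $1$, $t_i/a$ and $t_i^{1+\theta}$ respectively. Let $h=a^{-1}\mathbb E\operatorname{tr}(X\Lambda_T\log\Lambda_T)$. Subadditivity gives

$$\mathbb EH(\phi_0\|X)\le h-\log a,\qquad \mathbb EH(\phi_0\|\phi_1)\le-\theta h-\log a .$$

The terms in $h$ cancel in (4), which is therefore at most $\log2-2\log a$. Hence $\mathbb E\|Xg^{1/2}\|_1\ge a/\sqrt2>\frac13$. $\blacksquare$

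### A.2 Proof of Lemma 1

We work in the Euclidean space of symmetric $N\times N$ matrices, whose dimension is at most $N^2$. Nonnegative quadratic forms on this space are identified with positive semidefinite operators.

**Step 1: three kinds of forms.** For every mask let $\Pi_T(Z)=\|Z_T\|_F^2/N^2$. For live $T$, write $Y=M_T^{-1/2}Z_TM_T^{-1/2}$ and let

$$Q_T(Z)=\frac{\|YP_T\|_F^2}{N^{1-\theta}\operatorname{rank}P_T},\qquad J_{T,\chi}(Z)=\sum_{i,j,k,l}\chi_{ijkl}Y_{ij}Y_{kl}.$$

Here $\chi$ ranges over arrays that are invariant under permutations of the four indices and that, as matrices indexed by $(ij),(kl)$, are positive semidefinite with trace one. For a unit vector $v$, the choice $\chi=v^{\otimes4}$ gives $J_{T,\chi}(Z)=(v^\top Yv)^2$. Both $Q_T$ and $J_{T,\chi}$ have operator norm at most $\kappa^2$.

Let $\mathcal S$ be the second-moment operator of $zz^\top$, and define

$$\|F\|_\star=\|\mathcal S^{1/2}F\mathcal S^{1/2}\|_{1/(1-\theta)}.$$

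For $\theta=1$ this is the operator norm. We claim that

$$\|\Pi_T\|_\star\le3,\qquad\|J_{T,\chi}\|_\star\le3\|W_T\|^2,\qquad\|Q_T\|_\star\le3\|W_T\|^2. \tag{5}$$

For the first two bounds, use $\|F\|_\star\le\mathbb EF(zz^\top)$. We have $\mathbb E\|z\|^4\le3N^2$, and Isserlis' formula gives $\mathbb EJ_{T,\chi}(zz^\top)=3\operatorname{tr}(\chi\,(W_T\otimes W_T))$.

For the third, $N^{1-\theta}Q_T$ is an average of forms $\|Yv\|^2$ with unit $v$. The $\star$-norm of such a form is the Schatten norm of $\mathbb E[(v^\top\xi)^2\xi\xi^\top]$, where $\xi\sim\mathcal N(0,W_T)$. This matrix has size at most $N$ and operator norm at most $3\|W_T\|^2$. Its Schatten norm is thus at most $3\|W_T\|^2N^{1-\theta}$.

**Step 2: a design of bounded leverage.** Let $R=\lceil C_1N^2\ell/\eta\rceil$ and $G_0=\mathbb E\Pi_T\succeq q^2N^{-2}I$. Given $G_j$, define for live $T$

$$\operatorname{lev}_j(T)=\max_\chi\operatorname{tr}G_j^{-1}(Q_T+J_{T,\chi}).$$

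This is a semidefinite program. Using a maximizer $\chi$, put

$$F_j(T)=\mathbf 1\{T\text{ live},\ \operatorname{lev}_j(T)>R\}\,\frac{Q_T+J_{T,\chi}}{\operatorname{lev}_j(T)} .$$

Let $\hat F_j$ be the average of $F_j$ over fresh simulated masks from $\mu_q$. Then $\operatorname{tr}G_j^{-1}\hat F_j$ is the fraction of these masks for which the indicator equals one. If this fraction is at most $\eta$, stop. Otherwise set $G_{j+1}=G_j+\hat F_j$.

Each update increases $\log\det G_j$ by at least $\eta/2$. For $j\le R$ we have $G_j\preceq3\kappa^2I$, so the total increase is at most $N^2\log(3\kappa^2N^2/q^2)$. For large $C_1$, the process therefore stops at some $j_*<R$.

Accept a live mask if $\operatorname{lev}_{j_*}(T)\le R$. Let $F_*(T)=\mathbf 1\{T\text{ accepted}\}Q_T$, let $\hat F_*$ be a simulated average of it, and define

$$G=G_{j_*}+\hat F_*,\qquad \Gamma_T=\Pi_T+\sum_{j<j_*}F_j(T)+F_*(T).$$

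After whitening by the current $G_j$, every simulated summand has trace at most $R$. By Hoeffding's inequality, $\operatorname{poly}(R,\ell)$ masks per average suffice for the following to hold with probability $1-e^{-\ell}/2$: every average is within $\pm G_j/(2R+2)$ of its mean, and every fraction is within $\eta$ of its mean. This gives (a), and also $\frac12G\preceq\mathbb E\Gamma_T\preceq2G$.

Let $\omega(T)=\max\{1,\|W_T\|^2\}$ for live $T$, and $\omega(T)=1$ otherwise. Since $G\succeq G_j$ for all $j$, every mask satisfies

$$\operatorname{tr}G^{-1}\Gamma_T\le N^2/q^2+2R\le3R,\qquad\|\Gamma_T\|_\star\le12\,\omega(T), \tag{6}$$

where the second bound uses (5). Write $\|Z\|_G=\|G^{1/2}Z\|_F$. Taking $\chi=v^{\otimes4}$ and applying Cauchy–Schwarz shows that every accepted $T$ and every symmetric $Z$ satisfy

$$\|M_T^{-1/2}Z_TM_T^{-1/2}\|\le\sqrt R\,\|Z\|_G. \tag{7}$$

**Step 3: lifting.** Theorem 3 applies to $\Lambda_T=G^{-1/2}\Gamma_TG^{-1/2}$. Given $\Omega$, let $\hat g$ be the average of $\Lambda_T^{1+\theta}$ over $\operatorname{poly}(R)$ independent thinnings $T$ of $\Omega$. The summands have Frobenius norm at most $9R^2$, and $\|\hat g^{1/2}-g^{1/2}\|\le\|\hat g-g\|^{1/2}$. We can therefore ensure $\mathbb E\|\hat g^{1/2}-g^{1/2}\|\le\frac1{12}$, and then

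$$4\,\mathbb E\|X\hat g^{1/2}\|_1\ge\|X\|_1\quad\text{for all }X .$$

Let $O(X,\hat g)$ be an orthogonal matrix that maximizes $\langle X,O\hat g^{1/2}\rangle$. The maximum equals $\|X\hat g^{1/2}\|_1$. Thus $A(X)=4\,\mathbb E[O(X,\hat g)\hat g^{1/2}]$ satisfies

$$\langle X,\ I-A(X)\rangle\le0 .$$

Start from $X_1=0$. For $s\le m$, set $X_{s+1}=X_s+I-\hat A_s$, where $\hat A_s$ is a simulated average within Frobenius distance $1/m$ of $A(X_s)$. With polynomially many simulations, all $m$ averages are this accurate with probability $1-e^{-\ell}/2$.

The increments have Frobenius norm at most $B=N(1+12R)$. Hence $\|X_{s+1}\|_F^2\le\|X_s\|_F^2+B^2+2B$. It follows that $\bar A=\frac1m\sum_sA(X_s)$ satisfies

$$\|\bar A-I\|\le 2B/\sqrt m+1/m. \tag{8}$$

For a training sample $(\Omega,z_\Omega)$, draw $\hat g$ and a uniform index $s\le m$, and put

$$\tilde Z=4\,G^{-1/2}\,O(X_s,\hat g)\,\hat g^{1/2}\,G^{1/2}(zz^\top).$$

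If a matrix vanishes on $\Omega\times\Omega$, then it lies in the kernel of $\Gamma_T$ for every $T\subseteq\Omega$. It therefore lies in the kernel of $\hat g^{1/2}G^{1/2}$. So $\tilde Z$ depends only on observed entries. By independence, $\mathbb E\tilde Z=G^{-1/2}\bar AG^{1/2}\Sigma$.

**Step 4: moments.** For a fixed mask $T$, Hölder's inequality for Schatten norms and (6) give

$$\mathbb E_z\big\langle G^{1/2}(zz^\top),\ \Lambda_T^{1+\theta}G^{1/2}(zz^\top)\big\rangle\le(\operatorname{tr}\Lambda_T)^\theta\,\|\Gamma_T\|_\star\le36R^\theta\omega(T).$$

Let $\bar\omega$ be the average of $\omega$ over the thinnings used in $\hat g$. Conditionally on everything except $z$, the variable $\|\tilde Z\|_G^2$ has mean at most $CR^\theta\bar\omega$. Since $1\le\omega\le\kappa^2$, the hypothesis of the lemma gives $\mathbb E(\bar\omega-1)\le\kappa^2e^{-\ell/2}\le1$.

By Gaussian hypercontractivity, a nonnegative polynomial of degree four exceeds $C\ell^2$ times its mean with probability at most $e^{-\ell}$ (Janson, 1997). Consequently

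$$\mathbb E\|\tilde Z\|_G^2\le CR^\theta,\qquad \mathbb P\big(\|\tilde Z\|_G>C\ell R^{\theta/2}\big)\le2\kappa^2e^{-\ell/2}.$$

Define $Z=\tilde Z$ if $\|\tilde Z\|_G\le C\ell R^{\theta/2}$, and $Z=0$ otherwise. By (7), every accepted mask satisfies $\|Y_T\|\le C\ell R^{(1+\theta)/2}\le V$.

It remains to bound the bias. The operator $\mathcal S$ dominates the outer product of $\Sigma$ with itself. Hence $\|\Sigma\|_G^2\le2\,\mathbb E\Gamma_T(\Sigma)\le2\,\mathbb E\|\Gamma_T\|_\star\le48$. By (7) and Cauchy–Schwarz,

$$\|\mathbb EY_T-W_T\|\le C\sqrt R\,\big(\|\bar A-I\|+R^{\theta/2}\kappa e^{-\ell/4}\big).$$

By (8), this is at most $\tau$ when $m=\operatorname{poly}(R,1/\tau)$ and $C_0$ is large. This proves (b).

Finally, $\mathbb EF_*\preceq2G$. So the left side of (c) is at most

$$2N^{1-\theta}\,\mathbb E\|Z\|_G^2\le CN^{1-\theta}R^\theta\le V.\qquad\blacksquare$$

### A.3 Completing the proof

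The next bound is a standard self-normalized inequality. We include its short proof.

**Lemma 3.** *Let $K_1,\dots,K_n$ be i.i.d. symmetric matrices of size at most $N$, with $\|K_i\|\le\frac12$. With probability at least $1-2Ne^{-\ell}$,*
$$\pm\sum_i(K_i-\mathbb EK_i)\preceq\sum_iK_i^2+\ell I .$$

*Proof.* We have $e^{t-t^2}\le1+t$ for $|t|\le\frac12$, so $\log\mathbb Ee^{K_i-K_i^2}\preceq\mathbb EK_i$. For fixed symmetric $B$ and random symmetric $K$, Lieb's theorem gives $\mathbb E\operatorname{tr}e^{B+K}\le\operatorname{tr}\exp(B+\log\mathbb Ee^K)$ (Tropp, 2012). Applying this $n$ times yields

$$\mathbb E\operatorname{tr}\exp\sum_i(K_i-K_i^2-\mathbb EK_i)\le N .$$

Markov's inequality gives one sign. Replacing $K_i$ by $-K_i$ gives the other. $\blacksquare$

**Proof of Theorem 1.** The algorithm uses $rn_0\le CN^{1+\theta}\ell^{11}\varepsilon^{-4}$ samples.

*One round.* Consider a round in which the conclusions of Lemma 1 hold, and fix an accepted mask $T$. Let $W'=W_T-P_T^\perp W_TP_T^\perp$. Then $\|\lambda Y_i'\|\le\frac12$ and $\|\mathbb EY_i'-W'\|\le2\tau$. By Lemma 3, with probability at least $1-2Ne^{-\ell}$,

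$$\pm\Big(\frac1{n_0}\sum_iY_i'-W'\Big)\preceq S_T+3\tau I. \tag{9}$$

Also $\|Y_i'\|_F^2\le2\|Y_iP_T\|_F^2$. By Lemma 1(c) and Markov's inequality, Step 5 abandons a random mask with probability at most $\eta$. Together with Step 3, the round abandons it with probability at most $3\eta$.

*Failures do not accumulate.* Call a mask *spoiled* once (9) has failed for it. Consider a mask that is neither spoiled nor abandoned. By (9), each round increases $\|P_T^\perp(\hat W_T-W_T)P_T^\perp\|$ by at most $4\tau$. Each round also leaves a nonzero $P_T$ with less than half its previous rank. So every epoch ends with $P_T=0$ and $\|\hat W_T-W_T\|\le\varepsilon/8$. Step 6 then gives

$$\Sigma_T\preceq M_T^{\rm new}\preceq\Sigma_T+\tfrac\varepsilon4M_T^{\rm old}, \tag{10}$$

and does not abandon the mask. In particular, the hypothesis of Lemma 1 holds as long as the spoiled masks have measure at most $e^{-\ell/2}$.

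Call a round *sound* if this condition held at its start and every construction so far has succeeded. The expected measure of the masks spoiled in sound rounds is at most $2Nre^{-\ell}$. By Markov's inequality and induction on the rounds, there is an event $\mathcal B$ of probability at most $4Nre^{-\ell/2}$ outside which all rounds are sound and the test mask is not spoiled. For large $C_0$, we have $\mathbb P(\mathcal B)\le\varepsilon/(8\kappa^2)$.

*The risk.* The probability that the test mask is abandoned and $\mathcal B$ does not occur is at most $3\eta r=\varepsilon/4$. If neither event occurs, iterating (10) gives

$$\Sigma_T\preceq M_T\preceq\frac{\Sigma_T}{1-\varepsilon/4}+4^{-r_2}I\preceq\Big(1+\frac\varepsilon2\Big)\Sigma_T .$$

In that case,

$$\hat\nu^\top\Sigma_T\hat\nu\le\min_{\nu_0=1}\nu^\top M_T\nu\le\Big(1+\frac\varepsilon2\Big)\min_{\nu_0=1}\nu^\top\Sigma_T\nu .$$

On an abandoned mask the risk is $\operatorname{Var}(y)$. On any other mask it is at most $\kappa\,\hat\nu^\top M_T\hat\nu\le2\kappa\le2\kappa^2\operatorname{Var}(y)$. Summing the three cases gives

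$$\mathbb EL(\hat f)\le L_*+\Big(\frac\varepsilon2+\frac\varepsilon4+\frac\varepsilon4\Big)\operatorname{Var}(y).\qquad\blacksquare$$

## B Towards Proof of Theorem 2

The criterion in Definition 1 is unchanged when $z$ is rescaled. It therefore suffices to place the spectra of the covariances below in a common interval whose endpoints have ratio at most $\kappa$. We use the identity $L(f)-L_*=\mathbb E(f-f_*)^2$, where $f_*$ is the Bayes regressor.

### B.1 The case $q\le p$

**The instance.** Let $k$ be the largest integer with $kq^{-k}\le D/2$. Put

$$m=\lfloor q^{-k}\rfloor,\qquad t=\lceil2q^{-1}\log D\rceil,\qquad h=\lfloor D/(2t)\rfloor.$$

Both $m$ and $h$ are at least $cD/\log D$. We show that $n\le hp^{-k}/4$ samples do not suffice. Since $p^{-k}=(q^{-k})^\theta$, this proves the claim.

Draw unknown parameters $\phi_1,\dots,\phi_m$ independently and uniformly from the unit sphere of $\mathbb R^h$. Each sample has independent standard Gaussian latent variables $\alpha_0\in\mathbb R$, $b\in\mathbb R^h$ and $g_1,\dots,g_m\in\mathbb R^k$. Its features consist of $t$ copies of $b$, and $m$ groups of $k$ coordinates,

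$$x^{(j)}=\frac{s_j}{k}\mathbf 1+D^4\Big(I-\frac{\mathbf 1\mathbf 1^\top}{k}\Big)g_j,\qquad s_j=\alpha_0+\langle\phi_j,b\rangle .$$

Any remaining features are zero, and the label is $\alpha_0$. Finally, add independent noise of variance $1/D$ to the label and to every feature. This is an instance of (1) with a 1-sparse $w_*$. Its covariance satisfies $\Sigma\succeq I/D$ and $\operatorname{tr}\Sigma\le D^{10}$.

**The Bayes regressor.** Let $\mathcal A$ be the event that the test mask contains exactly one complete group. Then

$$\mathbb P(\mathcal A)=mq^k(1-q^k)^{m-1}\ge1/(2e).$$

With probability at least $1-1/D$, the test mask also contains a copy of every coordinate of $b$. The sum of the complete group, minus $\langle\phi_j,b\rangle$ computed from those copies, estimates $\alpha_0$ with mean squared error $(k+1)/D$. Since $f_*=\mathbb E[\alpha_0\mid x_T,T]$, it follows that

$$\mathbb P\big(\mathcal A,\ |f_*-\alpha_0|>\tfrac14\big)=o(1). \tag{11}$$

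**Incomplete groups reveal almost nothing.** Suppose that coordinate $i$ of group $j$ is missing. On the observed coordinates, the term $s_j\mathbf 1/k$ has the same effect as shifting $g_j$ by $-s_je_i/D^4$. Deleting this term therefore changes the conditional law by at most $|s_j|/D^4$ in total variation.

Delete it from every incomplete group, in both the training and the test data. Since $n\le D^2$, the total change is at most $\sqrt2(n+1)m/D^4=o(1)$.

**Any learner errs in the modified experiment.** Condition on $\mathcal A$, and let $j$ be the complete test group. By Markov's inequality, with probability at least $\frac12$ this group is complete in at most $h/2$ training samples. Condition on that as well.

Write $\phi_j=\phi^\parallel+\phi^\perp$, where $\phi^\parallel$ is the projection onto the span of the vectors $b$ from those samples. Then $\mathbb E\|\phi^\perp\|^2\ge\frac12$, so $\|\phi^\perp\|\ge\frac12$ with probability at least $\frac13$. Given this, the test vector $b$ satisfies $u=|\langle\phi^\perp,b\rangle|\in[\frac12,2]$ with probability at least $\frac14$.

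Now reveal all latent variables, noise and parameters, except for the test value of $\alpha_0$ and the sign of $\phi^\perp$. The learner's input is a function of what has been revealed and of

$$\alpha_0+\varsigma u,$$

where $\varsigma$ is a uniform sign independent of $\alpha_0$. A prediction within distance less than $\frac12$ of $\alpha_0$ determines $\varsigma$. However, every test of $\mathcal N(u,1)$ against $\mathcal N(-u,1)$ errs with probability at least $\Phi(-2)$, where $\Phi$ is the standard normal distribution function.

Returning to the original experiment, we obtain

$$\mathbb P\big(\mathcal A,\ |\hat f-\alpha_0|\ge\tfrac12\big)\ge c_0-o(1),\qquad c_0=\frac{\Phi(-2)}{48e}.$$

Together with (11), this shows that the excess risk, averaged over the parameters, is at least $(c_0-o(1))/16$. Since $\operatorname{Var}(y)\le2$, we may take $\varepsilon_0=c_0/64$. $\blacksquare$

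### B.2 The case $p<q$

Let $d'=\lceil(p+q)D/2\rceil$ and $A^2=\kappa/(11D)\ge1$. For an unknown sign $\varsigma$, let

$$x=\varsigma\,\alpha_0v+A\,Ug+\xi,\qquad y=\alpha_0+\xi_0,$$

where $\alpha_0,g,\xi,\xi_0$ are independent standard Gaussians. We fix $v\in\mathbb R^D$ and $U\in\mathbb R^{D\times d'}$ with three properties.

1. The matrix $[v,U]$ has norm at most $3\sqrt D$.
2. Except with $\mu_p$-probability $e^{-cD}$, we have $v_\Omega=U_\Omega u$ for some $u$ with $\|u\|\le C$. Here $U_\Omega$ consists of the observed rows.
3. Except with $\mu_q$-probability $o(1)$, the squared distance from $v_T$ to the range of $U_T$ is at least $cD$.

Independent standard Gaussian entries have these properties with high probability. Indeed, the singular values of an $a\times b$ Gaussian matrix with $a\le b$ lie in $\sqrt b\pm(\sqrt a+s)$ with probability at least $1-2e^{-s^2/2}$ (Davidson and Szarek, 2001). Except with exponentially small probability, training masks have at most $d'-cD$ features and test masks have at least $d'+cD$. In the latter case, the squared distance in the third property is chi-squared with at least $cD$ degrees of freedom. Markov's inequality then yields a fixed choice of $v$ and $U$.

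The first property gives $I\preceq\Sigma\preceq\kappa I$. On a training mask with the second property, flipping $\varsigma$ has the same effect as shifting $g$ by $\pm2\alpha_0u/A$. Such a sample contributes at most $C/A^2$ to the Kullback–Leibler divergence. For $n\le c\min\{A^2,e^{cD}\}$, the two laws of the training set are therefore within $\frac14$ in total variation.

The law of $x$ does not depend on $\varsigma$, and the two Bayes regressors are $f_*$ and $-f_*$. By the third property, projecting $x_T$ off the range of $U_T$ recovers $\alpha_0$ with mean squared error $O(1/D)$. Hence $\mathbb Ef_*^2=1-o(1)$.

Every regressor $f$ satisfies $\mathbb E(f-f_*)^2+\mathbb E(f+f_*)^2\ge2\,\mathbb Ef_*^2$. So for one of the two signs, the expected excess risk is at least $\frac34-o(1)$, while $\operatorname{Var}(y)=2$. $\blacksquare$
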